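# The Price of $d$-Wise Exact Thompson Sampling in Combinatorial Semi-Bandits: From Marginals to Joint Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial Thompson Sampling (`CTS`) draws from the joint posterior of $m$ base arms, and its regret can be exponential in the size $k^*$ of the optimal super arm. Jin, Zhao, Tan and Gu (2026) obtained regret $\tilde O(\sqrt{mkk^*T})$, where $k$ is the largest super-arm size, by driving all arms with one seed. Their sampler keeps the posterior of every arm, but the joint posterior of no pair. We ask how much of the posterior can be kept, and at what cost.

Call a sampler *$d$-exact* if every $d$ coordinates of its sample have exactly their joint posterior law. For monotone, bounded-smooth rewards, independent Gaussian outcomes and fixed $d$, we prove that the best worst-case regret of a $d$-exact sampler is
$$\tilde\Theta\Big(\sqrt{(mk+(k^*)^3)\,T}\Big)\quad\text{for } d=2,\qquad \tilde\Theta\Big(\sqrt{(mk+(k^*)^d)\,T}\Big)\quad\text{for } d\ge4 .$$
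For $d=3$ we place the exponent of $k^*$ between $3$ and $7/2$. The price of exactness is thus additive and, up to logarithms, independent of $m$. In particular, a pairwise exact sampler always matches the single-seed bound, and improves it by a factor $\sqrt{k^*}$ when $m\ge (k^*)^2$. Our optimal sampler solves exponentially large linear programs. We also give an efficient $d$-exact sampler with a larger, but still polynomial, regret.

**Keywords:** Combinatorial Multi-Armed Bandits, Thompson Sampling, Limited Independence

## 1. Introduction

In a combinatorial multi-armed bandit (Chen et al., 2013), an agent repeatedly selects a *super arm* $S$, which is a subset of $m$ *base arms*. Under semi-bandit feedback it then observes an outcome from each base arm in $S$. The expected reward $r(S,\boldsymbol\mu)$ is a known, possibly nonlinear, function of the unknown means $\boldsymbol\mu$.

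`CTS` draws a vector $\boldsymbol\theta$ from the posterior of $\boldsymbol\mu$ and plays a maximizer of $r(\cdot,\boldsymbol\theta)$. Wang and Chen (2018) showed that its regret can be exponential in $k^*$. Jin et al. (2026) removed this dependence without changing the sampling distribution of any single arm. Their algorithm, $\texttt{CTS}^3$, evaluates all posterior quantile functions at one uniform seed.

These algorithms lie at the two ends of a scale. `CTS` is correct on all $m$ coordinates jointly. $\texttt{CTS}^3$ is correct on each coordinate, but any two of its coordinates lie on a line. For example, if two arms have equally many observations, it never ranks the empirically worse one first, even when the posterior gives that ranking probability close to $1/2$. This suggests the following question.

> *What is the smallest regret of Thompson Sampling if every $d$ base arms must be sampled from their exact joint posterior?*

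### 1.1. Why Exactness Has a Price

Suppose that the optimal super arm $S^*$ loses reward for every coordinate sampled below its mean, and gains nothing from coordinates sampled above. Suppose also that a known alternative has gap $\Delta$. A $d$-exact sampler faces two obstacles.

*A few large errors.* Typically, $d$ of the $k^*$ arms are so underestimated that each reaches its mean with posterior probability about $1/k^*$. Their samples must be independent, so $S^*$ is played with probability at most about $(k^*)^{-d}$. This lasts for about $1/\Delta^2$ plays.

*Many small errors.* About half of the arms are underestimated. Under pairwise independence their total deficit concentrates, and $S^*$ is played with probability $O(1/k^*)$. This lasts for about $(k^*/\Delta)^2$ plays.

The two obstacles cost about $(k^*)^d/\Delta$ and $(k^*)^3/\Delta$ in regret. The agent does not know $S^*$, and there may be exponentially many overlapping candidates, so one might expect these costs to grow with $m$. We show that they do not.

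### 1.2. Our Contributions

Let $\kappa_d=\max\{d,\,2+d/2\}$. Thus $\kappa_2=3$, $\kappa_3=7/2$, and $\kappa_d=d$ for $d\ge4$.

- For every $d\ge2$ we construct a $d$-exact algorithm, *Planted Combinatorial Thompson Sampling* (`PCTS`), with regret $\tilde O(\sqrt{(mk+(k^*)^{\kappa_d})T})$ and a corresponding gap-dependent bound (Theorem 4.1).
- Every $d$-exact algorithm has worst-case regret $\tilde\Omega(\sqrt{(mk+(k^*)^{\lfloor\kappa_d\rfloor})T})$, even if its coupling may depend on $\boldsymbol\mu$ (Theorem 4.2). This matches the upper bound for every $d\ge2$ except $d=3$.
- A hashed sampler, `HCTS`, is $d$-exact, makes one oracle call per round, and has polynomial regret for each fixed $d$ (Proposition 4.3).

The main tool is a planting lemma (Lemma D.2). It shows that many overlapping optimistic events can be hidden at once in a $d$-wise independent distribution, provided that no single coordinate is overloaded.

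**Table 1:** Thompson Sampling algorithms with smoothness constant $B=1$. "Order" is the guaranteed order of exactness.

| Algorithm | Order | Rewards | Needs independent outcomes | Regret |
|---|---|---|---|---|
| `CTS` (Wang and Chen, 2018) | $m$ | smooth | yes | exponential in $k^*$ |
| `CL-SG` (Huang et al., 2026) | $0$ | linear | no | $\tilde O(\sqrt{mkT})$ |
| $\texttt{CTS}^3$ (Jin et al., 2026) | $1$ | monotone, smooth | no | $\tilde O(\sqrt{mkk^*T})$ |
| `HCTS` (this paper) | $d$ | monotone, smooth | yes | $\tilde O(\sqrt{m^{d+1}kT})$ |
| `PCTS` (this paper) | $d$ | monotone, smooth | yes | $\tilde O(\sqrt{(mk+(k^*)^{\kappa_d})T})$ |

**Notation.** We assume $m\ge2$ and $d\ge2$, and put $L=\log(2mT)$. We write $x\lesssim y$, or $x=\tilde O(y)$, if $x\le C_dL^{C_d}y$ for some $C_d$ depending only on $d$. The symbols $\tilde\Omega$ and $\tilde\Theta$ are defined accordingly. The standard normal density and CDF are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $x^+=\max\{x,0\}$ and $\boldsymbol x^J=\prod_{i\in J}x_i$.

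## 2. Preliminaries

### 2.1. Combinatorial Semi-Bandits

The super arms form a family $\mathcal I$ of subsets of $[m]$, each of size at most $k$. Outcomes of arm $i$ are $\mathcal N(\mu_i,1)$, independently across arms and rounds. The agent knows $\mathcal I$, $r$ and the horizon $T$. One observation of each arm is available before round $1$. Collecting these observations would take at most $m$ further rounds.

**Assumption 2.1 (Bounded smoothness)** *For all $S\in\mathcal I$ and $\boldsymbol\theta,\boldsymbol\theta'\in\mathbb R^m$, we have $|r(S,\boldsymbol\theta)-r(S,\boldsymbol\theta')|\le B\sum_{i\in S}|\theta_i-\theta_i'|$.*

**Assumption 2.2 (Monotonicity)** *Each $r(S,\cdot)$ is nondecreasing in every coordinate.*

**Assumption 2.3 (Exact oracle)** *The agent can evaluate a fixed measurable map $\mathrm{Oracle}(\boldsymbol\theta)\in\arg\max_{S\in\mathcal I}r(S,\boldsymbol\theta)$.*

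Let $\mathcal F_{t-1}$ be the history before round $t$. When $t$ is clear, $N_i\in[T]$ and $\hat\mu_i$ denote the count and the empirical mean of arm $i$ at that time. Under the flat prior, the posterior is $\bigotimes_i\mathcal N(\hat\mu_i,1/N_i)$. For a seed vector $\boldsymbol u\in(0,1)^m$, put
$$\theta_i(\boldsymbol u)=\hat\mu_i+\bar\Phi^{-1}(u_i)/\sqrt{N_i}.$$
Small seeds are optimistic.

**Definition 2.4** *A distribution on $(0,1)^m$ is $d$-exact if any $d$ or fewer of its coordinates are independent and uniform. A policy is $d$-exact if in every round it plays $S(t)=\mathrm{Oracle}(\boldsymbol\theta(\boldsymbol U(t)))$, where the law of $\boldsymbol U(t)$ given $\mathcal F_{t-1}$ is $d$-exact.*

**Remark 2.5** *The reward assumptions are those of Jin et al. (2026), who also allow dependent outcomes within a round. We assume independence because it makes the product law the true joint posterior. Our upper bounds use this assumption.*

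**Objective.** Fix an optimal super arm $S^*$, of size $k^*$ and value $r^*=r(S^*,\boldsymbol\mu)$. Let $\Delta_S=r^*-r(S,\boldsymbol\mu)$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest positive gap and the largest gap. The regret is $R(T)=\sum_{t\le T}\Delta_{S(t)}$.

### 2.2. Discussion on Possible Ways to Obtain $d$-Exactness

**Weakening the single seed.** Using the shared seed only occasionally does not help. Any positive mixing weight puts mass on the diagonal $u_i=u_j$, which violates $2$-exactness. Gaussian copulas do not help either, since a jointly Gaussian vector with pairwise independent coordinates is fully independent.

**Hashing.** Classical $d$-wise independent constructions give the all-zero word polynomially large probability, and we can use that word as the optimistic event. This gives `HCTS`. Its regret is multiplied by a power of $m$, because it makes every arm optimistic in order to help $k^*$ of them.

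**Our aim.** We want optimism that is directed at the candidates that need it, serves many candidates at once, and is expensive only for the few arms with large errors.

## 3. Planted Thompson Sampling

Dividing $r$ by $B$, we assume $B=1$ in the algorithms and proofs. Put
$$v_{\min}=(2mT)^{-2},\qquad D=\lceil\log_2(1/v_{\min})\rceil,\qquad \eta=(2mT)^{-4}.$$

**Boxes.** A *box* is a vector $\boldsymbol\epsilon\in\{1,2^{-1},\dots,2^{-D}\}^m$. Let $\nu_{\boldsymbol\epsilon}$ be the uniform density on $\prod_i[0,\epsilon_i]$. The support, the size and the coordinate costs of a box are
$$A(\boldsymbol\epsilon)=\{i:\epsilon_i<1\},\qquad K(\boldsymbol\epsilon)=\sum_{i\in A(\boldsymbol\epsilon)}\frac1{\epsilon_i},\qquad c_i(\boldsymbol\epsilon)=\mathbb 1\{i\in A(\boldsymbol\epsilon)\}\Big(\frac{K(\boldsymbol\epsilon)}{\epsilon_i}\Big)^{d/2}.$$
Let $V(\boldsymbol u)=\max_S r(S,\boldsymbol\theta(\boldsymbol u))$, which is nonincreasing in $\boldsymbol u$. The *gain* of a box in the current round is
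$$G(\boldsymbol\epsilon)=\int V(\boldsymbol u)\,(\nu_{\boldsymbol\epsilon}(\boldsymbol u)-1)\,d\boldsymbol u\ \ge0 .$$

**The sampling law.** Cut each axis of the cube at $2^{-1},\dots,2^{-D}$. A *step function* is a function that is constant on the resulting cells. The $d$-exact step densities form a polytope $\mathcal Q_d$, which contains the constant $1$. For a density $f$, let
$$q_i(f)=\int\mathbb 1\{i\in\mathrm{Oracle}(\boldsymbol\theta(\boldsymbol u))\}f(\boldsymbol u)\,d\boldsymbol u$$
be the probability of observing arm $i$.

For $n\in\mathcal T=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, let $W_n=\{i:N_i\le n\}$. Consider the finite linear program
$$\max_{\alpha\in[0,1],\ f\in\mathcal Q_d}\alpha\quad\text{s.t.}\quad \alpha\,(G(\boldsymbol\epsilon)-\eta)\le\sum_{i\in W_n}\frac{(1+c_i(\boldsymbol\epsilon))\,q_i(f)}{\sqrt{N_i}}\quad\text{whenever }A(\boldsymbol\epsilon)\subseteq W_n. \tag{3.1}$$
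It asks that the gain of every box be paid for by observations. Observations inside the box count for more.

**Algorithm 1** Planted Combinatorial Thompson Sampling (`PCTS`)

> **Input:** $\mathcal I$, $r$, order $d$, horizon $T$.
>
> **For** $t=1,\dots,T$:
> 1. For each $n\in\mathcal T$, let $f_{t,n}$ be the lexicographically first optimal density in (3.1).
> 2. Draw $\boldsymbol U(t)$ from the density $f_t=\frac12+\frac1{2|\mathcal T|}\sum_{n\in\mathcal T}f_{t,n}$.
> 3. Play $\mathrm{Oracle}(\boldsymbol\theta(\boldsymbol U(t)))$, and update the counts and empirical means.

`PCTS` is $d$-exact because $\mathcal Q_d$ is convex. It needs neither $k^*$ nor the gaps.

**An efficient variant.** Let $H=\lceil C_1L^4\rceil$, where $C_1$ is the absolute constant in Lemma B.2, and fix a prime $P\in[4mH,8mH]$. In each round, `HCTS` uses independent uniform seeds with probability $1/2$. Otherwise it draws a uniformly random polynomial $g$ of degree less than $d$ over $\mathbb F_P=\{0,\dots,P-1\}$. It then sets $U_i(t)=(g(i)+\xi_i)/P$, with independent uniform $\xi_i\in(0,1)$. Any $d$ values of $g$ are independent and uniform (Joffe, 1974), so `HCTS` is $d$-exact.

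## 4. Regret Analysis

### 4.1. Technical Challenges and the Proof Outline

Overestimation is handled by a standard counting argument. For underestimation, Jin et al. (2026) multiply the number of informative rounds by the inverse probability of optimism. That product is too large here: the first factor is of order $mk/\Delta^2$, and the second can be of order $(k^*)^d$. Three steps replace the product by a sum.

**(i) Planting.** Suppose that a random box has $\mathbb E\,c_i(\boldsymbol\epsilon)\le\Lambda$ for every $i$, where $\Lambda\ge1$. We show that some $d$-exact density dominates $\mathbb E\,\nu_{\boldsymbol\epsilon}/\tilde O(\Lambda)$. We first cancel the low-order moments of one box by a measure that rarely touches its cheap coordinates. We then superpose many boxes through a Poisson process.

**(ii) Paying for gain.** Making $S^*$ optimistic need not make the oracle return $S^*$. We therefore switch on the coordinates of a random box in increasing order of their load $\mathbb E\,c_i$. The value $V$ can rise only through newly switched coordinates that the oracle selects. These coordinates carry the largest load so far, so they can pay for the planting. The minimax theorem then shows that (3.1) has value $\tilde\Omega(1)$.

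**(iii) Choosing the box.** The analysis uses a box on $S^*$ in which $\epsilon_i$ is roughly the posterior probability that arm $i$ reaches its mean. At accuracy $\delta$, an arm with $s^2/\delta^2$ observations may be ignored if this probability is below about $s/k^*$. The arms at scale $s\in[1,k^*]$ then cost $\tilde O((k^*)^ds^{2-d/2}/\delta)$ in total. The endpoints $s=1$ and $s=k^*$ give the two terms in $\kappa_d$.

### 4.2. Main Theorems

**Theorem 4.1** *Under Assumptions 2.1–2.3, `PCTS` satisfies*
$$\mathbb E[R(T)]\le2\Delta_{\max}+B+\tilde O\Big(\frac{B^2\,(mk+(k^*)^{\kappa_d})}{\Delta_{\min}}\Big)$$
*and*
$$\mathbb E[R(T)]\le\Delta_{\max}+\tilde O\Big(B\sqrt{(mk+(k^*)^{\kappa_d})\,T}\Big).$$

For $1\le k^*\le k<m$, let $\mathcal C(m,k,k^*)$ be the class of instances with $m$ base arms, $B=1$, $\Delta_{\max}\le1$, super arms of size at most $k$, and an optimal super arm of size at most $k^*$.

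**Theorem 4.2** *Each of the following bounds holds on some instance in $\mathcal C(m,k,k^*)$ for every $d$-exact policy, including policies that know $\boldsymbol\mu$.*

*(a) If $T\ge mk+(k^*)^{\lfloor\kappa_d\rfloor}$, then*
$$\mathbb E[R(T)]\ge\tilde\Omega\Big(\sqrt{(mk+(k^*)^{\lfloor\kappa_d\rfloor})\,T}\Big).$$

*(b) If $k^*\ge50d$ and $T\ge(k^*/(5d))^d$, then, for an absolute constant $c>0$,*
$$\mathbb E[R(T)]\ge c\sqrt{\Big(\frac{k^*}{5d}\Big)^d\frac{T}{\log k^*}} .$$

**Proposition 4.3** *Under Assumptions 2.1–2.3, `HCTS` satisfies $\mathbb E[R(T)]\le\Delta_{\max}+\tilde O(B\sqrt{m^{d+1}kT})$.*

**Comparison with prior work.** To our knowledge, no polynomial regret bound was known in this model for any $2$-exact policy. Since $(k^*)^3\le mkk^*$, Theorem 4.1 with $d=2$ is never worse, up to logarithms, than the bound of Jin et al. (2026) for $d=1$. When $mk\ge(k^*)^{\kappa_d}$ it gives $\tilde O(\sqrt{mkT})$. This is the rate of combinatorial UCB (Kveton et al., 2015), and the rate that Huang et al. (2026) obtain for linear rewards by inflating the variance.

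**Optimality.** For $d\ne3$ and $T\ge mk+(k^*)^{\kappa_d}$, the two theorems determine the minimax regret of $d$-exact policies over $\mathcal C(m,k,k^*)$ up to logarithms. Moreover, a $d$-exact policy is exact of every smaller order. Part (b) therefore rules out a bound of the form $\mathrm{poly}(m,\log T)\sqrt T$ whenever $d\to\infty$ with $k^*$, however slowly.

**Remark 4.4 (The case $d=3$)** *Our bounds differ by at most a factor $\tilde O((k^*)^{1/4})$, and they match when $mk\ge(k^*)^{7/2}$. The planting lemma charges about $n^{d/2}$ for making $n$ fair bits all equal to one. For this single event the optimal charge is $\Theta(n^{\lfloor d/2\rfloor})$ (Peled et al., 2011). We do not know whether that saving extends to mixtures of unequal boxes.*

## 5. Conclusion and Future Work

Thompson Sampling can keep every $d$-dimensional marginal of the posterior, for any fixed $d$, at an additive cost governed by $k^*$. We determined this cost for every $d\ge2$ other than $3$. Two questions remain open.

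- **Order three.** Is the correct exponent $3$?
- **Computation.** Can the rate of Theorem 4.1 be attained with polynomially many oracle calls?

## Appendix A. Related Work

**Thompson Sampling for combinatorial bandits.** The bounds of Wang and Chen (2018) and Perrault et al. (2020) contain terms exponential in $k^*$. Zhang and Combes (2021) showed that exponential regret occurs even with linear rewards. Variance inflation gives polynomial bounds for linear rewards (Zhang and Combes, 2024; Huang et al., 2026), and shared randomness across arms appears in Agrawal et al. (2017) and Zhong et al. (2021). The closest work is Jin et al. (2026), from which we take the requirement of exact marginals and a time-uniform concentration lemma. Our first lower-bound instance has the shape of the one in Theorem 3 of Wang and Chen (2018).

**Proof techniques in bandits.** Weighting by an inverse probability of optimism follows Agrawal and Goyal (2017). Comparison with an independent ghost sample is used by Russo (2019) and Huang et al. (2026). Choosing an exploration law by a program whose value is bounded through a minimax argument follows Dudík et al. (2011) and Lattimore and Szepesvári (2020).

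**Limited independence.** Benjamini et al. (2012) and Peled et al. (2011) study the largest probability that $d$-wise independent bits are all one. In our terms this concerns a single box with equal sides, and we use the same duality with nonnegative low-degree functions. Repairing low-order moments by adding mass appears in Alon et al. (2003); see also O'Donnell and Zhao (2018). Lemma D.2 treats arbitrary mixtures of overlapping boxes with unequal sides, under a per-coordinate condition.

## Appendix B. Proof of Theorem 4.1 and Proposition 4.3

Generate $T+1$ outcomes of each arm in advance, and let $\hat\mu_{i,n}$ be the mean of the first $n$. Write $q_{t,i}=\mathbb P(i\in S(t)\mid\mathcal F_{t-1})$. Throughout, $\boldsymbol U$ is uniform on the cube and independent of everything else, and $\mathbb E_{\boldsymbol U}$ averages over it alone.

Let $z=4\sqrt L$ and $\chi(u)=(|\bar\Phi^{-1}(u)|-z)^+$. Then $\int_0^1\chi\le2\phi(z)\le(2mT)^{-8}$. Hence, for $0<\epsilon\le1$,
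$$|\theta_i(\boldsymbol u)-\hat\mu_i|\le\frac z{\sqrt{N_i}}+\chi(u_i),\qquad \mathbb E\,\chi(\epsilon U_i)\le\frac{(2mT)^{-8}}{\epsilon},\qquad m(1+2^D)(2mT)^{-8}\le\eta. \tag{B.1}$$

We use the following counting rule. If $x_t\ge0$ is $\mathcal F_{t-1}$-measurable, then
$$\mathbb E\sum_tq_{t,i}x_t=\mathbb E\sum_t\mathbb 1\{i\in S(t)\}x_t,$$
and each value of $N_i$ occurs at most once among the rounds with $i\in S(t)$.

**Lemma B.1** *There is a deterministic $\Gamma\lesssim1$ such that in every round of `PCTS`, for all $n\in\mathcal T$ and all boxes with $A(\boldsymbol\epsilon)\subseteq W_n$,*
$$G(\boldsymbol\epsilon)\le\eta+\Gamma\sum_{i\in W_n}\frac{(1+c_i(\boldsymbol\epsilon))\,q_{t,i}}{\sqrt{N_i}} .$$

Define $p_{i,n}=\Phi(\sqrt n(\hat\mu_{i,n}-\mu_i))$, which is uniform on $(0,1)$. Write $p_i=p_{i,N_i}$ in the current round, so that $\theta_i(\boldsymbol u)\ge\mu_i$ if and only if $u_i\le p_i$. Put
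$$\underline p_i=\min_{n\le T}p_{i,n},\qquad \tilde p_i=\max\{\underline p_i,v_{\min}\}.$$
These variables are independent across arms.

**Lemma B.2** *There are absolute constants $C_0,C_1$ such that $\mathbb P(\underline p_i\le v)\le C_0Lv\log^{3/2}(e/v)$ for $0<v\le1$, and $\mathbb E[1/\tilde p_i]\le C_1L^4$.*

**The good event.** Let $\epsilon_0$ be the largest power of two not exceeding $1/(2k^*H)$. Define
$$K_0=\frac{\log_2(4T)}{\epsilon_0}\lesssim k^*,\qquad \bar p_i=\max\{p_i,\epsilon_0\},\qquad \rho_t=\prod_{i\in S^*}\frac{p_i}{\bar p_i},\qquad \Pi=\prod_{i\in S^*}\Big(1+\frac{\epsilon_0}{\tilde p_i}\Big).$$
By independence, $\mathbb E\,\Pi\le(1+\frac1{2k^*})^{k^*}<2$. Let $\mathcal E_t\in\mathcal F_{t-1}$ be the event that
$$v_{\min}\le p_i\le1-v_{\min}\ \text{ for all } i\in[m],\qquad\text{and}\qquad\sum_{i\in S^*}1/\bar p_i\le K_0 .$$

The first condition fails with probability at most $2mTv_{\min}\le1/(2T)$. When it holds, $p_i\ge\tilde p_i$ and $|\hat\mu_i-\mu_i|\le z/\sqrt{N_i}$. Since $\min\{1,y\}\le\log_2(1+y)$, it also gives
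$$1/\rho_t\le\Pi,\qquad \sum_{i\in S^*}\epsilon_0/\bar p_i\le\log_2\Pi .$$
Markov's inequality gives $\mathbb P(\Pi>4T)\le1/(2T)$. Therefore $\mathbb P(\mathcal E_t^c)\le1/T$.

**Decomposition.** Fix $\delta>0$ and let $S^0=\mathrm{Oracle}(\boldsymbol\theta(\boldsymbol U))$. We have
$$\Delta_{S(t)}=[r^*-V(\boldsymbol U)]+[V(\boldsymbol U)-V(\boldsymbol U(t))]+[V(\boldsymbol U(t))-r(S(t),\boldsymbol\mu)] .$$
By smoothness and (B.1), on $\mathcal E_t$ the last two brackets are at most
$$\sum_{i\in S^0}\Big(\frac{2z}{\sqrt{N_i}}+\chi(U_i)+\chi(U_i(t))\Big)\qquad\text{and}\qquad\sum_{i\in S(t)}\Big(\frac{2z}{\sqrt{N_i}}+\chi(U_i(t))\Big).$$
Let $w(n)=2zn^{-1/2}\,\mathbb 1\{n<(2zk/\delta)^2\}$, so that $2z/\sqrt n\le w(n)+\delta/k$. Since the sampling density is at least $1/2$, we have $\mathbb P(i\in S^0\mid\mathcal F_{t-1})\le2q_{t,i}$. Thus, on $\mathcal E_t$,
$$\mathbb E\big[(\Delta_{S(t)}-3\delta)^+\mid\mathcal F_{t-1}\big]\le\underbrace{\mathbb E_{\boldsymbol U}(r^*-\delta-V(\boldsymbol U))^+}_{\mathrm{Under}_t}+3\underbrace{\sum_iq_{t,i}\,w(N_i)}_{\mathrm{Over}_t}+3\eta. \tag{B.2}$$

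**Bounding overestimation.** The counting rule gives
$$\mathbb E\sum_t\mathrm{Over}_t\le m\sum_nw(n)\le8z^2mk/\delta. \tag{B.3}$$

**Bounding underestimation.** Let $a_n=\delta\sqrt n/(2zK_0)$. Call $i\in S^*$ *kept* if $\bar p_i>a_{N_i}$. For a kept arm, let $\epsilon_i(t)$ be the largest power of two not exceeding $\bar p_i$. For all other arms, let $\epsilon_i(t)=1$.

On $\mathcal E_t$, the vector $\boldsymbol\epsilon(t)$ is a box whose support is the set of kept arms. It satisfies $K(\boldsymbol\epsilon(t))\le2K_0$ and $\epsilon_i(t)\ge\epsilon_0$ for all $i$.

**Lemma B.3** *On $\mathcal E_t$, we have $\mathrm{Under}_t\le2G(\boldsymbol\epsilon(t))/\rho_t+2\eta$.*

If $\delta\ge2zK_0$, no arm is kept and $G(\boldsymbol\epsilon(t))=0$. Otherwise, let $n^*$ be the least element of $\mathcal T$ that is at least $\min\{T,(2zK_0/\delta)^2\}$. Then $\sqrt{n^*}\lesssim k^*/\delta$. A kept arm has $a_{N_i}<1$, so it lies in $W_{n^*}$. Lemma B.1 now gives
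$$\mathbb E\sum_t\mathbb 1\{\mathcal E_t\}\frac{G(\boldsymbol\epsilon(t))}{\rho_t}\le2\eta T+\Gamma(\Sigma_1+\Sigma_2), \tag{B.4}$$
where
$$\Sigma_1=\mathbb E\sum_t\sum_{i\in W_{n^*}}\frac{\mathbb 1\{\mathcal E_t\}\,q_{t,i}}{\rho_t\sqrt{N_i}},\qquad \Sigma_2=\mathbb E\sum_t\sum_{i\in S^*}\frac{\mathbb 1\{\mathcal E_t\}\,c_i(\boldsymbol\epsilon(t))\,q_{t,i}}{\rho_t\sqrt{N_i}} .$$

Apply the counting rule first, and then the pathwise bound $1/\rho_t\le\Pi$. This gives
$$\Sigma_1\le 2m\sqrt{n^*}\;\mathbb E\,\Pi\lesssim mk^*/\delta .$$

For $\Sigma_2$, consider a kept arm $i$ with count $n$. On $\mathcal E_t$ we have $c_i(\boldsymbol\epsilon(t))\le(4K_0/\bar p_i)^{d/2}$. Separating the factor $\bar p_i/p_i$ from $1/\rho_t$, and using $d\ge2$, we get
$$\frac{c_i(\boldsymbol\epsilon(t))}{\rho_t}\le(4K_0)^{d/2}\max\{a_n,\epsilon_0\}^{1-d/2}\cdot\frac1{\tilde p_i}\prod_{j\in S^*\setminus\{i\}}\Big(1+\frac{\epsilon_0}{\tilde p_j}\Big).$$
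The factor after the dot depends on neither $t$ nor $n$, and has mean at most $2H$ by independence. The counting rule therefore gives
$$\Sigma_2\le2Hk^*(4K_0)^{d/2}\sum_{n\le T:\ a_n<1}n^{-1/2}\max\{a_n,\epsilon_0\}^{1-d/2}.$$
Now $n^{-1/2}=\frac{2zK_0}\delta\cdot\frac{a_n}n$. For $a_n<1$ we also have $a_n\max\{a_n,\epsilon_0\}^{1-d/2}\le\max\{1,\epsilon_0^{2-d/2}\}$. Summing $1/n$ yields
$$\Sigma_2\lesssim(k^*)^{2+d/2}\max\{1,(k^*)^{d/2-2}\}/\delta=(k^*)^{\kappa_d}/\delta .$$

**Combining the bounds.** The rounds outside $\mathcal E_t$ contribute at most $\Delta_{\max}$ in expectation. The terms involving $\eta$ sum to $9\eta T\le1/2$. By (B.2)–(B.4) and Lemma B.3, for every $\delta>0$,
$$\mathbb E\sum_t(\Delta_{S(t)}-3\delta)^+\le\Delta_{\max}+\frac12+\tilde O\Big(\frac{mk+(k^*)^{\kappa_d}}\delta\Big).$$
With $\delta=\Delta_{\min}/6$ we have $\Delta_S\le2(\Delta_S-3\delta)^+$ for all $S$, which gives the first bound of Theorem 4.1. Adding $3\delta T$ and taking $\delta=\sqrt{(mk+(k^*)^{\kappa_d})/T}$ gives the second. ∎

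**Proof of Proposition 4.3.** The good event, (B.2), (B.3) and Lemma B.3 apply unchanged to `HCTS`. With probability at least $1/(2P^d)$ it uses the zero polynomial, and its seed vector then has the law of $\boldsymbol U/P$.

Since $1/P\le\epsilon_0\le\epsilon_i(t)$, monotonicity, smoothness at $\mathrm{Oracle}(\boldsymbol\theta(\boldsymbol U/P))$ and (B.1) give
$$G(\boldsymbol\epsilon(t))\le\mathbb E_{\boldsymbol U}[V(\boldsymbol U/P)-V(\boldsymbol U)]\le\delta+2P^d\sum_iq_{t,i}\,w(N_i)+m(1+P)(2mT)^{-8}.$$
Divide by $\rho_t$ and sum as for $\Sigma_1$. This gives $\mathbb E[R(T)]\le\Delta_{\max}+\tilde O(1+\delta T+m^{d+1}k/\delta)$. Take $\delta=\sqrt{m^{d+1}k/T}$. ∎

## Appendix C. Proof of Theorem 4.2

All instances have $\boldsymbol\mu=\boldsymbol 0$. Write $X_i=\bar\Phi^{-1}(U_i(t))$, so that $\theta_i=\hat\mu_i+X_i/\sqrt{N_i}$.

**The first instance.** Let $S^*=[k^*]$, with $r(S^*,\boldsymbol\theta)=-\sum_{i\le k^*}(-\theta_i)^+$. Every other base arm forms a singleton with constant reward $-\Delta$. The arms of $S^*$ share a common count, and $S^*$ can be played only if $\sum_{i\le k^*}(-\theta_i)^+\le\Delta$.

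**Lemma C.1** *Let $1/T\le p\le1/100$ and $n_0=\lceil32pT\rceil$. For $n\le n_0$, let $\mathcal B_n$ be an event determined by $(\hat\mu_{i,n})_{i\le k^*}$, with $\mathbb P(\mathcal B_n)\ge1/2$. Suppose that $\mathbb P(S(t)=S^*\mid\mathcal F_{t-1})\le p$ whenever the common count is some $n\le n_0$ and $\mathcal B_n$ holds. Then $\mathbb E[R(T)]\ge\Delta T/8$.*

*A few large errors.* Let $k^*\ge50d$, and define $y$ by $\bar\Phi(y)=d/k^*$. Then $2\le y\le\sqrt{2\log k^*}$. Take
$$p=(5d/k^*)^d,\qquad \Delta=1/(y\sqrt{n_0}).$$
Let $\mathcal B_n$ be the event that $\sqrt n\,\hat\mu_{i,n}\le-y$ for at least $d$ arms of $S^*$. A binomial variable with integer mean $d$ has median $d$ (Jogdeo and Samuels, 1968), so $\mathbb P(\mathcal B_n)\ge1/2$.

On $\mathcal B_n$, playing $S^*$ requires $X_i\ge y-1/y$ for $d$ arms determined by the history. By Lemma E.1,
$$\bar\Phi(y-1/y)\le\frac{e\,\phi(y)}{3y/4}\le\frac{5e}3\,\bar\Phi(y)\le\frac{5d}{k^*}.$$
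So $d$-exactness bounds the probability of playing $S^*$ by $p$. Since $n_0\le33pT$, Lemma C.1 proves part (b).

*Many small errors.* Let $k^*\ge2600$ and $T\ge(k^*)^3$. Take
$$p=8\pi/k^*,\qquad \Delta=k^*/(12\sqrt{n_0})\le1.$$
Let $\mathcal B_n$ be the event that $J=\{i\le k^*:\hat\mu_{i,n}\le0\}$ has at least $k^*/2$ elements. By symmetry, $\mathbb P(\mathcal B_n)\ge1/2$.

On $\mathcal B_n$, playing $S^*$ requires $\sum_{i\in J}(-X_i)^+\le\Delta\sqrt n\le|J|/6$. This threshold is less than half of the conditional mean $|J|/\sqrt{2\pi}$. By pairwise independence, the conditional variance is at most $|J|/2$. Chebyshev's inequality bounds the probability by $4\pi/|J|\le p$. Lemma C.1 gives $\mathbb E[R(T)]=\Omega(\sqrt{(k^*)^3T})$.

**The second instance.** Let $T\ge mk$. Take $b=\lfloor(m-1)/k\rfloor\ge m/(2k)$ disjoint blocks $S$ of size $k$, with rewards $\sum_{i\in S}\theta_i^+-\Delta$. The remaining arms are singletons with reward $0$, and they are optimal.

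By Lemma B.2, we can choose $v_0=c'/L^2$, with $c'>0$ an absolute constant, so that $\mathbb P(\underline p_i\le v_0)\le1/16$. Put
$$n_1=3T/b,\qquad \Delta=kv_0^2/(16\sqrt{n_1})\le1.$$

With probability at least $1/2$, at most an eighth of the block arms have $\underline p_i\le v_0$. In that case at least $b/2$ blocks each contain at least $k/2$ arms with $\underline p_i>v_0$. In any round, one of these blocks has count at most $1+2T/b\le n_1$.

Thus, for each $t$, the following $\mathcal F_{t-1}$-measurable event has probability at least $1/2$: some block has count $n\le n_1$ and contains a set $J$ of at least $k/2$ arms with $p_i>v_0$. On this event, each $i\in J$ satisfies
$$\mathbb P(\theta_i\ge v_0/\sqrt n\mid\mathcal F_{t-1})\ge p_i-v_0/\sqrt{2\pi}\ge v_0/2 .$$
Hence, with conditional probability at least $v_0/4$, at least a fraction $v_0/4$ of $J$ reaches this level. The block then has sampled reward at least $kv_0^2/(8\sqrt{n_1})-\Delta>0$, so the oracle returns a block. Therefore
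$$\mathbb E[R(T)]\ge\Delta Tv_0/8=\tilde\Omega(\sqrt{mkT}).$$

Finally, $\lfloor\kappa_d\rfloor=\max\{d,3\}$. If $k^*\ge\max\{50d,2600\}$, the largest of the three bounds proves part (a). Otherwise $(k^*)^{\lfloor\kappa_d\rfloor}$ is bounded in terms of $d$, and the second instance suffices. ∎

## Appendix D. Proof of Supporting Lemmas

### D.1. Planting

**Lemma D.1 (Cancelling one box)** *Let $\boldsymbol\epsilon$ be a box with support $A$. There is a finitely supported nonnegative measure $\omega_{\boldsymbol\epsilon}$ on $\prod_{i\in A}[-\epsilon_i,1]$ such that*
$$\int\boldsymbol\zeta^J\,d\omega_{\boldsymbol\epsilon}=-1\quad(J\subseteq A,\ 1\le|J|\le d),\qquad \omega_{\boldsymbol\epsilon}(\zeta_i\ne0)\lesssim c_i(\boldsymbol\epsilon)\quad(i\in A).$$

**Proof.** We may assume $A\neq\emptyset$. Let $K=K(\boldsymbol\epsilon)$. For $l\in[D]$ put
$$A_l=\{i:\epsilon_i=2^{-l}\},\qquad\gamma_l=(K2^l)^{-1/2}\le1.$$
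Then $|A_l|\le K2^{-l}$, and $c_i(\boldsymbol\epsilon)=\gamma_l^{-d}$ for $i\in A_l$. We write $A_{<l}$ and $A_{>l}$ for the corresponding unions.

By Vandermonde inversion, there are reals $\beta_{a,j}$, depending only on $d$, with
$$\sum_{j=0}^d\beta_{a,j}(j/d)^b=\mathbb 1\{a=b\}\qquad(0\le a,b\le d),$$
where $0^0=1$. Put $\beta=\max_a\sum_j|\beta_{a,j}|\ge1$.

*Step 1: isolating one degree.* Fix $l$, and let $\boldsymbol x$ be uniform on $\{\pm2^{-l}\}^{A_l}$. With $\iota=\sqrt{-1}$ and $y\in[0,1]$, set
$$F_y(\boldsymbol x)=\prod_{i\in A_l}(1+\iota y\gamma_l4^lx_i).$$
Then $|F_y|^2\le\exp(|A_l|\gamma_l^24^l)\le e$, and $\mathbb E[F_y\boldsymbol x^J]=(\iota y\gamma_l)^{|J|}$. Hence $\psi_a=\mathrm{Re}\big(\iota^{-a}\sum_j\beta_{a,j}F_{j/d}\big)$ satisfies
$$|\psi_a|\le2\beta,\qquad\mathbb E[\psi_a\boldsymbol x^J]=\gamma_l^a\,\mathbb 1\{|J|=a\}\qquad(J\subseteq A_l,\ 0\le|J|\le d). \tag{D.1}$$

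*Step 2: cancelling one class at a time.* Put
$$M=4d^3\beta^2D,\qquad w_0=4d^2\beta^2M^{d-1},\qquad\tau_l=\gamma_l/M .$$
We construct measures $\omega_1,\dots,\omega_D$ in order. The invariant before stage $l$ concerns the quantities
$$1+\sum_{l'<l}\int\boldsymbol\zeta^Jd\omega_{l'},\qquad J\subseteq A,\quad 1\le|J|\le d.$$
Such a quantity vanishes if $J$ meets $A_{<l}$. Otherwise it equals a number $\lambda_{l,|J|}$, where
$$0\le\lambda_{l,b}\le1+d(l-1)w_0\gamma_l^{b-d}M^{-b}. \tag{D.2}$$
This holds for $l=1$ with $\lambda_{1,b}=1$.

At stage $l$, define, for $j\in\{0,\dots,d\}$,
$$\varphi(\boldsymbol x,j)=\sum_{a\ge1,\ b\ge0,\ a+b\le d}\lambda_{l,a+b}\,\gamma_l^{-a}\tau_l^{-b}\,\psi_a(\boldsymbol x)\,\beta_{b,j}.$$
There are at most $d^2$ terms, and $a\ge1$ in each. So (D.1) and (D.2) give
$$|\varphi|\le2d^2\beta^2\gamma_l^{-d}\big(M^{d-1}+dDw_0/M\big)=w_0\gamma_l^{-d}.$$
For each pair $(\boldsymbol x,j)$, let $\omega_l$ put the nonnegative mass $2^{-|A_l|}(w_0\gamma_l^{-d}-\varphi(\boldsymbol x,j))$ on the vector that equals $0$ on $A_{<l}$, equals $\boldsymbol x$ on $A_l$, and equals $\tau_lj/d$ on $A_{>l}$.

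If $J$ meets $A_{<l}$, its moment under $\omega_l$ is zero. Otherwise let $a=|J\cap A_l|$ and $b=|J|-a$.

- If $a\ge1$, the constant part of the mass contributes zero. By (D.1), the part $-\varphi$ contributes exactly $-\lambda_{l,a+b}$.
- If $a=0$, the part $-\varphi$ contributes zero. The moment is $w_0\gamma_l^{-d}\sum_j(\tau_lj/d)^b$, which depends only on $b$ and lies in $[0,\,dw_0\gamma_l^{b-d}M^{-b}]$.

Since $\gamma_l^{b-d}\le\gamma_{l+1}^{b-d}$, the invariant is preserved. After stage $D$, the measure $\omega_{\boldsymbol\epsilon}=\sum_l\omega_l$ has the required moments.

*Step 3: the mass touching a coordinate.* The measure $\omega_l$ has total mass $(d+1)w_0\gamma_l^{-d}$. A coordinate $i\in A_l$ is nonzero only under $\omega_1,\dots,\omega_l$. These masses at least double at each stage, so
$$\omega_{\boldsymbol\epsilon}(\zeta_i\ne0)\le2(d+1)w_0\,c_i(\boldsymbol\epsilon).$$
Finally, $w_0\lesssim1$. ∎

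**Lemma D.2 (Planting)** *There is $\Gamma_0\lesssim1$ with the following property. Let $\Lambda\ge1$, and let $\pi$ be a distribution on boxes with $\mathbb E_\pi c_i(\boldsymbol\epsilon)\le\Lambda$ for all $i$. Then some $f\in\mathcal Q_d$ satisfies $\mathbb E_\pi\nu_{\boldsymbol\epsilon}\le\Gamma_0\Lambda f$.*

**Proof.** Put $\nu=\mathbb E_\pi\nu_{\boldsymbol\epsilon}$. Let $\mathcal P_d$ be the span of the step functions that depend on at most $d$ coordinates. A nonnegative step function $f$ lies in $\mathcal Q_d$ if and only if $\int gf=\int g$ for all $g\in\mathcal P_d$. Apply Farkas' lemma to the unknown nonnegative step function $f-\nu/(\Gamma_0\Lambda)$. It then suffices to prove
$$\int g\nu\le\Gamma_0\Lambda\int g\qquad\text{for all nonnegative }g\in\mathcal P_d. \tag{D.3}$$
Fix such a $g$, normalized so that $\int g=1$.

*Step 1: Poisson superposition.* Let $h_{\boldsymbol\epsilon,i}(u_i)=\mathbb 1\{u_i\le\epsilon_i\}/\epsilon_i-1$. This function has mean zero and vanishes if $i\notin A(\boldsymbol\epsilon)$. Moreover $\nu_{\boldsymbol\epsilon}=\prod_i(1+h_{\boldsymbol\epsilon,i})$. For $\zeta\in[-\epsilon_i,1]$ we have $-1\le\zeta h_{\boldsymbol\epsilon,i}\le2^D$.

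For $s\in[0,1]$, take a Poisson process with two kinds of points $(\boldsymbol\epsilon,\boldsymbol\zeta)$:

- *planted* points $(\boldsymbol\epsilon,\boldsymbol 1)$, with intensity $s\,\pi(\boldsymbol\epsilon)/\Lambda$;
- *cancelling* points $(\boldsymbol\epsilon,\boldsymbol\zeta)$, with intensity $\pi(\boldsymbol\epsilon)\,\omega_{\boldsymbol\epsilon}(\boldsymbol\zeta)/\Lambda$.

In both cases we set $\zeta_i=0$ outside $A(\boldsymbol\epsilon)$. Write $\mathbb E_s$ for expectation under this process. Let $\Xi_i(u_i)$ be the sum of $\zeta_ih_{\boldsymbol\epsilon,i}(u_i)$ over all points, and define
$$Y_\tau=\int g\prod_i(1+\tau\Xi_i)=\sum_{|J|\le d}\tau^{|J|}\int g\,\boldsymbol\Xi^J,\qquad\Psi(s,\tau)=\mathbb E_sY_\tau. \tag{D.4}$$
The terms with $|J|>d$ vanish because $g\in\mathcal P_d$ and each $\Xi_i$ integrates to zero.

For $1\le|J|\le d$, the joint cumulant of $(\Xi_i(u_i))_{i\in J}$ is the integral of $\boldsymbol\zeta^J\boldsymbol h_{\boldsymbol\epsilon}^J$ against the intensity. By Lemma D.1 it equals $\frac{s-1}\Lambda\mathbb E_\pi\boldsymbol h_{\boldsymbol\epsilon}^J$. A moment is a sum, over partitions of $J$, of products of cumulants. Hence $\Psi$ is a polynomial of degree at most $d$ in each variable, and
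$$\Psi(1,\tau)=1,\qquad\partial_s\Psi(1,1)=\frac1\Lambda\sum_{1\le|J|\le d}\int g\,\mathbb E_\pi\boldsymbol h_{\boldsymbol\epsilon}^J=\frac1\Lambda\Big(\int g\nu-1\Big). \tag{D.5}$$

*Step 2: near-positivity for small $\tau$.* Let $M_i$ be the number of points with $\zeta_i\ne0$, and let $M_{\max}=\max_iM_i$. Since $c_i(\boldsymbol\epsilon)\ge1$ on $A(\boldsymbol\epsilon)$, Lemma D.1 and the hypothesis show that, for $s=1$, each $M_i$ is Poisson with mean at most some $\bar\lambda\lesssim1$. Put
$$L'=7\bar\lambda+\log\big(d!\,m\,(2m2^D)^d\big)\lesssim1,$$
and let $0\le\tau\le1/L'$.

If $M_{\max}\le L'$, every factor $1+\tau\Xi_i$ is nonnegative, so $Y_\tau\ge0$. In all cases, (D.4) gives $|Y_\tau|\le(1+m2^DM_{\max})^d$. We use $x^d\,\mathbb 1\{x>L'\}\le d!\,e^{2x-L'}$ and $\mathbb E_1e^{2M_i}\le e^{7\bar\lambda}$ to obtain
$$\mathbb E_1(-Y_\tau)^+\le\sum_i\mathbb E_1\big[(2m2^DM_i)^d\,\mathbb 1\{M_i>L'\}\big]\le1 .$$
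Since $\mathbb E_1Y_\tau=1$, it follows that $\mathbb E_1|Y_\tau|\le3$.

*Step 3: extrapolation.* If there are $n$ planted points, the likelihood ratio of the process at $s$ to the process at $1$ is $s^ne^{(1-s)/\Lambda}\le e$. Thus $|\Psi|\le3e$ on $[0,1]\times[0,1/L']$.

Polynomials of degree at most $d$ in each of two variables form a finite-dimensional space, on which all norms are equivalent. So the coefficients of $(s,x)\mapsto\Psi(s,x/L')$ are bounded in terms of $d$ alone. This gives $|\partial_s\Psi(1,1)|\le C_d(L')^d$. By (D.5), inequality (D.3) holds with $\Gamma_0=1+C_d(L')^d$. ∎

### D.2. The Remaining Lemmas

**Proof of Lemma B.1.** Fix the round, $n\in\mathcal T$, and a distribution $\pi$ on the boxes supported in $W_n$. Put $\sigma_i=1+\mathbb E_\pi c_i(\boldsymbol\epsilon)$. Since $c_i\le(m4^D)^{d/2}$, there is a deterministic integer $I\lesssim1$ with $\sigma_i<2^I$ for all $i$.

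Let $W^{(j)}=\{i\in W_n:\sigma_i<2^j\}$, so that $W^{(0)}=\emptyset$ and $W^{(I)}=W_n$. Given $\boldsymbol\epsilon\sim\pi$, let $\boldsymbol\epsilon^{(j)}$ agree with $\boldsymbol\epsilon$ on $W^{(j)}$ and equal $1$ elsewhere. Restriction does not increase $K$, so $\mathbb E_\pi c_i(\boldsymbol\epsilon^{(j)})\le2^j$ for all $i$. Lemma D.2 gives $f^{(j)}\in\mathcal Q_d$ with
$$\mathbb E_\pi\nu_{\boldsymbol\epsilon^{(j)}}\le\Gamma_02^jf^{(j)}.$$

Let $U_i^{(j)}=\epsilon_i^{(j)}U_i$ and $S^{(j)}=\mathrm{Oracle}(\boldsymbol\theta(\boldsymbol U^{(j)}))$. The vector $\boldsymbol U^{(j)}$ has density $\mathbb E_\pi\nu_{\boldsymbol\epsilon^{(j)}}$. Smoothness at $S^{(j)}$ and (B.1) give
$$V(\boldsymbol U^{(j)})-V(\boldsymbol U^{(j-1)})\le\sum_{i\in W^{(j)}\setminus W^{(j-1)}}\Big(\frac{2z\,\mathbb 1\{i\in S^{(j)}\}}{\sqrt{N_i}}+\chi(U_i)+\chi(\epsilon_iU_i)\Big).$$
For the arms in this sum we have $2^j\le2\sigma_i$, and hence $\mathbb P(i\in S^{(j)})\le2\Gamma_0\sigma_iq_i(f^{(j)})$.

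Sum over $j\in[I]$, take expectations, and put $f=\frac1I\sum_jf^{(j)}$. By (B.1),
$$\mathbb E_\pi G(\boldsymbol\epsilon)\le\eta+4z\Gamma_0I\sum_{i\in W_n}\frac{(1+\mathbb E_\pi c_i(\boldsymbol\epsilon))\,q_i(f)}{\sqrt{N_i}} .$$
The difference of the two sides is affine in $\pi$ and affine in $f$, and both range over polytopes. By the minimax theorem, a single $f\in\mathcal Q_d$ satisfies the inequality for all $\pi$. So the value of (3.1) is at least $1/(4z\Gamma_0I)$. Since $f_{t,n}\le2|\mathcal T|f_t$, the lemma holds with $\Gamma=8z\Gamma_0I|\mathcal T|$. ∎

**Proof of Lemma B.2.** Write $v=\bar\Phi(y)$. If $y<2$, the tail bound is trivial for large $C_0$. If $y\ge2$, apply Lemma E.2 with $\alpha=e^{y^2/2}$, and then Lemma E.1:
$$\mathbb P(\underline p_i\le v)\le CLy^2e^{-y^2/2}\le C'Ly^3v .$$
The tail bound follows from $y^2\le2\log(1/v)$. Integrating it gives
$$\mathbb E[1/\tilde p_i]=1+\int_{v_{\min}}^1\mathbb P(\underline p_i<v)\,v^{-2}\,dv\le1+C_0L\log^{5/2}(e/v_{\min})\le C_1L^4 .$$
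∎

**Proof of Lemma B.3.** Condition on the history and write $\boldsymbol\epsilon=\boldsymbol\epsilon(t)$. Let $\xi_i$ be further independent uniform variables. Set $U_i'=U_i$ if $U_i\le\epsilon_i$, and $U_i'=\epsilon_i\xi_i$ otherwise. Then $\boldsymbol U'$ has density $\nu_{\boldsymbol\epsilon}$ and $\boldsymbol U'\le\boldsymbol U$. So $V(\boldsymbol U')-V(\boldsymbol U)$ is nonnegative and has mean $G(\boldsymbol\epsilon)$.

Let $J$ be the set of kept arms with $p_i<\epsilon_0$. These arms have $\epsilon_i=\epsilon_0$, and all other kept arms have $\epsilon_i\le p_i$. Define
$$\mathcal A_1=\{U_i>\epsilon_0\ \text{for all } i\in J\},\qquad\mathcal A_2=\{\epsilon_0\xi_i\le p_i\ \text{for all } i\in J\}.$$
Then $\mathbb P(\mathcal A_1)\ge1-k^*\epsilon_0\ge1/2$ and $\mathbb P(\mathcal A_2)\ge\rho_t$. The event $\mathcal A_2$ is independent of $\boldsymbol U$.

On $\mathcal A_1\cap\mathcal A_2$, every kept arm has $U_i'\le p_i$, and hence $\theta_i(\boldsymbol U')\ge\mu_i$. Every other arm of $S^*$ has $U_i'=U_i$ and $a_{N_i}\ge\bar p_i$. For such an arm, on $\mathcal E_t$,
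$$\mu_i-\theta_i(\boldsymbol U')\le\frac{2z}{\sqrt{N_i}}+\chi(U_i)\le\frac\delta{K_0\bar p_i}+\chi(U_i).$$
The terms $\delta/(K_0\bar p_i)$ sum to at most $\delta$. By monotonicity and smoothness, $V(\boldsymbol U')\ge r^*-\delta-\sum_i\chi(U_i)$ on $\mathcal A_1\cap\mathcal A_2$. Therefore
$$\frac{G(\boldsymbol\epsilon)}{\mathbb P(\mathcal A_2)}\ge\mathbb E_{\boldsymbol U}\big[\mathbb 1\{\mathcal A_1\}\,(r^*-\delta-V(\boldsymbol U))^+\big]-\eta .$$
Both factors inside the expectation are nondecreasing in $\boldsymbol U$. By Lemma E.3, the right side is at least $\mathrm{Under}_t/2-\eta$. ∎

**Proof of Lemma C.1.** Let $Y=\sum_{n\le n_0}\mathbb 1\{\mathcal B_n\}$. Since $Y\le n_0$ and $\mathbb EY\ge n_0/2$, we have $\mathbb P(Y\ge n_0/4)\ge1/3$.

Let $Y'$ count the rounds in which $S^*$ is played from a count $n\le n_0$ for which $\mathcal B_n$ holds. Then $\mathbb EY'\le pT\le n_0/32$, so $\mathbb P(Y'\ge n_0/4)\le1/8$.

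If $S^*$ is played at least $n_0$ times, then $Y'=Y$. Hence, with probability at least $1/3-1/8>1/5$, it is played fewer than $n_0\le33pT\le T/3$ times. The expected regret is at least $\frac15\cdot\frac23\Delta T\ge\Delta T/8$. ∎

## Appendix E. Useful Inequalities

**Lemma E.1 (Gaussian tails)** *For $y>0$,*
$$\frac y{1+y^2}\,\phi(y)\le\bar\Phi(y)\le\min\Big\{\frac{\phi(y)}y,\ e^{-y^2/2}\Big\}.$$

**Lemma E.2 (Jin et al., 2026, Lemma C.4)** *Let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. $\mathcal N(\mu,1)$ sequence. For every positive integer $T$ and every $\alpha>e$,*
$$\mathbb P\Big(\exists n\le T:\ \hat\mu_n+\sqrt{2\log(\alpha)/n}\le\mu\Big)\le\frac{e\log\alpha\log T+e+1}\alpha .$$

**Lemma E.3 (Harris, 1960)** *If $F_1$ and $F_2$ are square-integrable, coordinatewise nondecreasing functions of independent real random variables, then $\mathbb E[F_1F_2]\ge\mathbb E[F_1]\,\mathbb E[F_2]$.*
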